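# Limits of specification transformation in linear time logic control of linear systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** To design controllers on finite abstractions, Zhang, Zhu and Yang transform an LTL$_{-X}$ specification by shrinking its half-spaces. The result may reject behaviours that satisfy the original specification with a large margin. This paper shows that no rewriting into LTL has a better worst case. For every finite set of half-spaces, supplemented by well separated thresholds on two auxiliary coordinates, shrinking attains exactly the best possible margin.

The obstruction persists when the new formula may depend on the system and its abstraction. We give a stable system in $\mathbb R^3$ and a formula that is enforceable with margin $1/2$. On no Pola–Tabuada abstraction of precision at most $1/2$ does an enforceable LTL formula guarantee it for all derived controllers. An $\omega$-regular specification does so on fine abstractions, and the example can be made to require any prescribed finite group. For systems that contract in the maximum norm, such examples exist only if the disturbance can mask the control.

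## I. Introduction

Finite abstractions reduce temporal logic control to games on finite graphs. An abstraction is only an approximation, so the specification is usually strengthened before the game is solved. The standard method shrinks each predicate and keeps the logical structure of the formula [1], [3], [4].

Zhang, Zhu and Yang [1] apply this method to Pola and Tabuada's abstractions of linear systems with disturbances [2]. They consider two properties:

- (TP-1) The abstract problem is solvable exactly when the original one is.
- (TP-2) Solutions of the abstract problem give correct controllers.

Both may fail if the formula $\varphi$ is left unchanged. They recover (TP-2) with the formula $tr_{\delta+\varepsilon}(\varphi)$, in which every literal is shrunk by the inter-sample error $\delta$ plus the precision $\varepsilon$.

One can expect (TP-1) only up to a margin. The natural margin is the robustness degree of Fainekos and Pappas [5]: all signals close to the trajectory should satisfy $\varphi$. Shrinking can lose much more than $\delta+\varepsilon$ of this margin. We ask whether another transformation can lose less. The transformed formula may have any size, use arbitrary new predicates and contain the next operator. We prove three results.

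1. *Shrinking is exactly optimal in the worst case* (Theorem 1). Fix a finite set of half-spaces, and allow well separated thresholds on two auxiliary coordinates. Some LTL-valued transformation is sound at radius $r$ and complete at radius $\rho$ for all formulas if and only if $tr_r$ is. A geometric condition tells when this happens.
2. *Knowing the system does not remove the obstruction* (Theorem 2 and Corollary 1). For one system in $\mathbb R^3$ and one formula enforceable with margin $1/2$, no LTL formula gives both (TP-1) and (TP-2) on any abstraction of precision at most $1/2$. Here (TP-2) concerns all derived controllers, as in [1, Theorem 4].
3. *The cause is the disturbance* (Theorem 3). Suppose that the system contracts in the maximum norm and that the disturbance cannot mask the control. Then every formula enforceable with a positive margin has an LTL transformation with both properties on suitable fine abstractions.

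It is known that evaluating margins literal by literal may underestimate the robustness degree [5]. Liu's completeness theorems [6], [7] take strengthened predicates as their benchmark, so they do not address this loss.

The closest earlier work is that of Godefroid and Huth [8] on semantic minimization, where a formula is rewritten so that its three-valued evaluation becomes exact. Such a rewriting may leave the original logic. For LTL this reflects the fact that quantified propositions can count modulo two, while LTL cannot [9]. We regard the basic impossibility for two complementary literals as a form of this phenomenon. The contributions here are the exact threshold for every set of half-spaces, which needs a nested construction, and the two results on control.

Two devices are borrowed. Checking a counter through ambiguous letters appears in Kuperberg's work [10]. Transmitting a symbol up to a short list is zero-error list decoding [11].

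Sections II and III fix the setting. Section IV treats transformations of specifications, Section V treats controllers, and Section VI lists open questions.

## II. Preliminaries

### A. Notation

We use the maximum norm, and $\mathcal B_r(x)$ is the closed ball. We write $[k]=\{1,\dots,k\}$. A *signal* is any map $y:[0,\infty)\to\mathbb R^n$, and signals are compared in the supremum norm. Given a period $\tau$, a sequence $\sigma\in(\mathbb R^n)^\omega$ defines the signal $\hat\sigma(t)=\sigma[j]$ for $(j-1)\tau\le t<j\tau$.

### B. Linear systems and finite abstractions

Consider an asymptotically stable system
$$\Sigma:\ \dot x=\mathbf Ax+\mathbf Bu+\mathbf Gv,\qquad x\in X,\ u\in U,\ v\in V,$$
where $U,V$ are compact, $X$ is a forward invariant polytope, and inputs are measurable. Let $\delta=\delta(\tau)$ be the largest displacement of a trajectory in time at most $\tau$. Then $\delta=O(\tau)$.

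The *effect* of a control or disturbance input on $[0,\tau]$ is the state it produces at time $\tau$ from the origin, the other input being zero.

**Definition 1** ([1], [2]). Let $\|e^{\mathbf A\tau}\|\varepsilon+\mu+\eta/2<\varepsilon$. An *abstraction* $T$ with period $\tau$ and precision $\varepsilon$ has the state set $Q=X\cap\eta\mathbb Z^n$. Its label sets $A,B\subseteq\mu\mathbb Z^n$ are within Hausdorff distance $\mu/2$ of the sets of control effects and disturbance effects, respectively. There is a transition $q\xrightarrow{a,b}q'$ when $\|e^{\mathbf A\tau}q+a+b-q'\|\le\eta/2$.

An input *matches* a label if its effect is within $\mu/2$ of that label. Every input matches a label, and every label is matched by an input. Suppose that $\|x-q\|\le\varepsilon$, that $q\xrightarrow{a,b}q'$, and that inputs matching $a,b$ drive $x$ to $x'$. Then
$$\|x'-q'\|\le\|e^{\mathbf A\tau}\|\varepsilon+\mu+\eta/2<\varepsilon.\tag{1}$$

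**Convention.** As in [1], abstractions are taken to be non-blocking and to have a state within $\varepsilon$ of each point of $X$. Only Proposition 1 and Theorem 3 use this.

A *strategy* $f$ assigns a nonempty set of control labels to each finite sequence of states. Its *outcomes* from $q_0$ are the state sequences that these labels allow. A *$\tau$-controller* consists of a nonempty set of initial states and a map from sample histories to control inputs on $[0,\tau]$.

**Definition 2** ([1, Definition 19]). A $\tau$-controller is *derived* from $q_0$ and $f$ if its initial set is $X\cap\mathcal B_\varepsilon(q_0)$ and the following holds. On each history that is termwise within $\varepsilon$ of a finite outcome, it returns an input matching a label in $f(s)$ for some such outcome $s$.

Derived controllers exist, and the samples of each of their trajectories are within $\varepsilon$ of an infinite outcome [1, Lemma 5 and Proposition 5].

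## III. Linear temporal logic

### A. Specifications for $\Sigma$

A *literal* is an open or closed half-space. LTL$_{-X}$ formulas are built from literals with $\wedge,\vee,\mathbf U$ and the dual operator $\tilde{\mathbf U}$. Negation abbreviates dualization down to the literals.

We use the semantics of [1, Definition 11], which makes sense for all signals. Thus $\alpha\mathbf U\beta$ holds at $t$ if, for some $t\le t_1<t_2$,

- $\alpha$ holds on $[t,t_1)$ and $\beta$ holds at $t_1$, or
- $\alpha$ holds on $[t,t_1]$ and $\beta$ holds on $(t_1,t_2]$.

Put $\alpha\triangleright\beta=\alpha\mathbf U(\alpha\wedge\beta)$, associating to the right. This holds at $t$ exactly when, for some $t'\ge t$, $\alpha$ holds on $[t,t']$ and $\beta$ holds at $t'$.

Two facts follow by induction on formulas.

- (F1) Enlarging the sets of times at which the literals hold preserves satisfaction.
- (F2) If each literal has a constant truth value on each sampling interval, then so does each formula, and this value is given by the usual discrete semantics.

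### B. Specifications for abstractions

A *specification* is a set $\psi\subseteq(\mathbb R^n)^\omega$. It is *regular* if it is the inverse image of an $\omega$-regular language under a map from $\mathbb R^n$ to a finite alphabet. It is an *LTL specification* if this language is definable in LTL, with negation and the next operator allowed.

**Definition 3.** The specification $tr_r(\varphi)$ consists of the sequences that satisfy $\varphi$ when each literal $l$ is read as "$\mathcal B_r(\sigma[j])\subseteq l$". The specification $\mathrm{Rob}_r(\varphi)$ consists of the sequences $\sigma$ such that every signal within $r$ of $\hat\sigma$ satisfies $\varphi$.

Neither set depends on $\tau$. By (F1) and (F2), $tr_r(\varphi)\subseteq\mathrm{Rob}_r(\varphi)$, which is the content of [1, Theorem 2]. We call $\psi$ an *$(r,\rho)$-transformation* of $\varphi$ if
$$\mathrm{Rob}_\rho(\varphi)\subseteq\psi\subseteq\mathrm{Rob}_r(\varphi).$$
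The right inclusion is soundness at radius $r$, and the left one is completeness at radius $\rho$.

For finite sequences, write $s\approx s'$ if $ts\sigma\in\psi\Leftrightarrow ts'\sigma\in\psi$ for all finite $t$ and infinite $\sigma$. The classes form a monoid $M(\psi)$. A group *divides* a monoid if it is a homomorphic image of a submonoid. For an LTL specification, $s^N\approx s^{N+1}$ for large $N$ [12]. Hence no nontrivial group divides its monoid.

## IV. Transforming specifications

**Definition 4.** Let $0<r\le\rho$. Literals $l_1,\dots,l_k$ form an *$(r,\rho)$-conflict* at $x^*$ if together they cover $\mathcal B_\rho(x^*)$, while none of them contains $\mathcal B_r(x^*)$. Necessarily $k\ge2$.

**Example 1.** The literals $x<0$ and $x\ge0$ form a conflict at $0$ for all $r\le\rho$. For $\alpha>0$, the literals $x_2>\alpha x_1$ and $x_2<-\alpha x_1$ form a conflict at $(-r(1+1/\alpha),0)$ whenever $r\le\rho<r(1+1/\alpha)$.

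At a conflict, a small perturbation can falsify any one of the literals. A large perturbation may falsify up to $k-1$ of them at once. We use the falsified literals as a certificate for a product in a group. A large perturbation can cheat by superposing several certificates, so we nest the products until cheating needs all $k$ literals.

### A. Nested certificates on words

Fix $k\ge2$ and a nontrivial finite group $\mathcal G$. An element of $\mathcal G$ has *type* $0$ if it is the identity, and type $1$ otherwise. Put $d=2k-3$, and let $\chi_1,\dots,\chi_m$ be all maps from $\{0,1\}\times\mathcal G^d$ to $[k]$.

The alphabet $\Gamma$ has one letter $\circ$ of level $0$. For $1\le j\le d$, its letters of level $j$ are $\dashv_j$ and $g^{(j)}$ for $g\in\mathcal G$.

The only *$0$-block* is $\circ^m$. A *$j$-block* is a word
$$g_1^{(j)}W_1\ g_2^{(j)}W_2\cdots g_s^{(j)}W_s\dashv_j,\qquad s\ge1,\tag{2}$$
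whose *children* $W_i$ are $(j-1)$-blocks. Its type is that of $g_1\cdots g_s$. It is *pure of type $c$* if it and all its sub-blocks of positive level have type $c$. No $j$-block is a proper prefix of another.

An *annotation* of a word assigns a subset of $[k]$ to each position.

**Definition 5.** Let $\lambda\in\{0,1\}\times\mathcal G^{d-j}$ have first entry $c$. For $j=0$, an annotated block is *$\lambda$-valid* if its $i$-th set contains $\chi_i(\lambda)$ for all $i\le m$. For $j>0$, the annotated block (2) is $\lambda$-valid if:

- (V1) $W_1$ is $(\lambda,g_1)$-valid;
- (V2) for each $i<s$ there is $e\in\mathcal G$ such that $W_i$ is $(\lambda,e)$-valid and $W_{i+1}$ is $(\lambda,eg_{i+1})$-valid;
- (V3) $W_s$ is $(\lambda,e)$-valid for some $e$ of type $c$.

Let $\mathcal K_c$ be the set of $d$-blocks that have a $(c)$-valid annotation by proper subsets of $[k]$.

**Lemma 1.** (1) Every pure $d$-block of type $c$ has a $(c)$-valid annotation by singletons, and so belongs to $\mathcal K_c$.

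(2) $\mathcal K_0\cap\mathcal K_1=\emptyset$.

*Proof.* (1) Give the whole block the label $(c)$. If (2) has label $\lambda$, give $W_i$ the label $(\lambda,g_1\cdots g_i)$. Annotate a $0$-block with label $\lambda$ by $\{\chi_1(\lambda)\},\dots,\{\chi_m(\lambda)\}$, and all other positions by $\{1\}$. By induction on the level, each sub-block is valid for its label.

(2) Suppose that one block has a $(0)$-valid annotation $E^0$ and a $(1)$-valid annotation $E^1$. Call $\lambda$ *good* for a sub-block if the sub-block is $\lambda$-valid under $E^c$, where $c$ is the first entry of $\lambda$.

**Claim.** For $j=d,\dots,0$, some sub-block of level $j$ has at least $d-j+2$ good labels, and both first entries occur among them.

This is clear for $j=d$. Let (2) be such a sub-block with $j>0$. By (V2) and (V3), every good label $\lambda$ has a good extension $(\lambda,e)$ on every child.

Choose a good $\lambda$ whose first entry differs from the type of (2). If it had exactly one good extension on each child, (V1) and (V2) would force the extension on $W_i$ to be $(\lambda,g_1\cdots g_i)$. This contradicts (V3). So some child has two good extensions of $\lambda$ and at least one of each other good label. The claim follows.

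Some $0$-block therefore has $2k-1$ good labels, and $k$ of them share a first entry $c$. Some $\chi_i$ maps these $k$ labels onto $[k]$. Then $E^c$ assigns the whole of $[k]$ to position $i$ of this $0$-block. ∎

**Lemma 2.** Let $\pi:\Gamma^*\to M$ be a monoid morphism, and suppose that $\mathcal G$ does not divide $M$. Then there are pure $d$-blocks $W^0,W^1$, of types $0$ and $1$, with $\pi(W^0)=\pi(W^1)$.

*Proof.* We construct such a pair at every level, starting with $W^0=W^1=\circ^m$. Given the pair at level $j-1$, let $\alpha$ be the morphism from words over $\mathcal G$ to $M$ defined by
$$\alpha(g)=\pi(g^{(j)}W^0)=\pi(g^{(j)}W^1).$$
If $\alpha(w)$ determined the product of $w$, then $\mathcal G$ would divide $M$. So there are $w^0,w^1$ with the same image and different products.

Append to both words the inverse of the product of $w^0$. Now $w^c$ is nonempty and its product has type $c$. Replace each letter $g$ of $w^c$ by $g^{(j)}W^c$ and append $\dashv_j$. This gives the pair at level $j$. ∎

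Validity can be expressed without negation. Consider the *word formulas*
$$\theta::=\top\mid\langle\gamma\rangle\theta\mid\langle\gamma,i\rangle\theta\mid\theta\wedge\theta\mid\theta\vee\theta\mid\theta\,\mathbf U\,\theta.$$
They are evaluated on suffixes, possibly empty, of finite or infinite annotated words. The formula $\langle\gamma\rangle\theta$ says that the first letter is $\gamma$ and the rest satisfies $\theta$. The formula $\langle\gamma,i\rangle\theta$ also requires the first set to contain $i$.

**Lemma 3.** For each $\lambda\in\{0,1\}\times\mathcal G^{d-j}$ and each word formula $\theta$, some word formula $F_\lambda(\theta)$ holds exactly on the words that consist of a $\lambda$-valid $j$-block followed by a word satisfying $\theta$.

*Proof.* For $j=0$ take $\langle\circ,\chi_1(\lambda)\rangle\cdots\langle\circ,\chi_m(\lambda)\rangle\theta$.

For $j>0$, let $c$ be the first entry of $\lambda$. Let $\mathit{In}$ be the disjunction of $\langle\gamma\rangle\top$ over all letters of level below $j$. Put
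$$\begin{aligned}
\mathit{First}&=\textstyle\bigvee_g\langle g^{(j)}\rangle F_{(\lambda,g)}(\top),\\
\mathit{Link}&=\textstyle\bigvee_{g,h,e}\langle g^{(j)}\rangle F_{(\lambda,e)}\big(\langle h^{(j)}\rangle F_{(\lambda,eh)}(\top)\big),\\
\mathit{Last}&=\textstyle\bigvee_{g}\bigvee_{e\text{ of type }c}\langle g^{(j)}\rangle F_{(\lambda,e)}(\langle\dashv_j\rangle\theta),\\
F_\lambda(\theta)&=\mathit{First}\wedge\big((\mathit{In}\vee\mathit{Link})\,\mathbf U\,\mathit{Last}\big).
\end{aligned}$$
A valid block followed by a word satisfying $\theta$ satisfies this formula.

Conversely, suppose that the formula holds. The first letter has level $j$. Each letter of level $j$ before the witness of $\mathit{Last}$ satisfies $\mathit{Link}$, so it is followed by a $(j-1)$-block and another group letter of level $j$. Hence the word begins as in (2). Since $(j-1)$-blocks are prefix-free, the three formulas refer to the same children. They give (V1), (V2) and (V3), and $\mathit{Last}$ gives $\theta$ on the remainder. ∎

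### B. From words to signals

Fix literals $l_1,\dots,l_k$ in $\mathbb R^n$, and write points of $\mathbb R^{n+2}$ as $(x,z_1,z_2)$. Identify $\Gamma$ with the set of heights $\{50,100,\dots,H\}$, where $H=50|\Gamma|$. A letter will be an excursion of $z_1$ to its height.

We translate each word formula $\theta$ into an LTL$_{-X}$ formula $\theta^*$. The translation commutes with $\wedge$ and $\vee$. With $K=(z_1\ge20)\wedge(z_1\le\gamma+10)\wedge\neg l_i$, put
$$\begin{aligned}
\top^*&=(z_1\le30)\vee(z_1\ge20),\\
(\langle\gamma,i\rangle\theta)^*&=(z_1\le30)\triangleright K\triangleright\Big((z_1\ge\gamma-10)\wedge\big(K\triangleright(z_1\le30)\triangleright((z_1\le10)\wedge\theta^*)\big)\Big),\\
(\theta_1\mathbf U\theta_2)^*&=\theta_2^*\vee\Big(\big((z_1\ge20)\vee\theta_1^*\vee\theta_2^*\big)\triangleright\big((z_1\le10)\wedge\theta_2^*\big)\Big).
\end{aligned}$$
For $\langle\gamma\rangle\theta$, omit $\neg l_i$ from $K$.

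A term of a sequence $\sigma$ is *low* if $z_1\le15$, and *high* if $z_1\ge35$. A *pulse* is a maximal run of non-low terms that is finite and contains a high term. Its letter is the element of $\Gamma$ within $14$ of its maximal $z_1$, or a dummy letter if there is none. The pulses form a word $w(\sigma)$.

A signal $y$ annotates this word. To each pulse it assigns the set of those $i$ for which $y$ falsifies $l_i$ at the first high sampling time of the pulse.

**Lemma 4.** Let $y$ be within $4$ of $\hat\sigma$, and let $\hat\sigma(t)$ be low. If $y$ satisfies $\theta^*$ at $t$, then the annotated word of the pulses after $t$ satisfies $\theta$.

*Proof.* We use induction on $\theta$. The Boolean cases are immediate.

**Case 1.** The formula is $\langle\gamma,i\rangle\theta$ or $\langle\gamma\rangle\theta$. There are $t\le t_1\le t_2\le t_3\le t_4$ such that $y$ satisfies

- $z_1\le30$ on $[t,t_1]\cup[t_3,t_4]$,
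- $K$ on $[t_1,t_3]$, and $z_1\ge\gamma-10$ at $t_2$,
- $(z_1\le10)\wedge\theta^*$ at $t_4$.

So $\hat\sigma$ is low at $t$ and $t_4$, is not low on $[t_1,t_3]$, and is high at $t_2$. All its high times in $[t,t_4]$ lie in $[t_1,t_3]$. Hence exactly one pulse lies between $t$ and $t_4$. Its letter is $\gamma$, and its set contains $i$ if $\neg l_i$ is part of $K$. Apply the induction hypothesis at $t_4$.

**Case 2.** The formula is $\theta_1\mathbf U\theta_2$. If $\theta_2^*$ holds at $t$, we are done. Otherwise $\theta_2^*$ holds at a later low time $t'$. At every low time in $[t,t']$ the signal $y$ has $z_1\le19$, so it satisfies $\theta_1^*\vee\theta_2^*$ there. Consecutive pulses are separated by a low time. Hence the word satisfies $(\theta_1\vee\theta_2)\mathbf U\theta_2$, which is equivalent to $\theta_1\mathbf U\theta_2$. ∎

A signal *spells* $(\gamma_1,\{i_1\})\cdots(\gamma_s,\{i_s\})$ if there are times $0=t_0<\dots<t_s$ such that, on each $[t_{j-1},t_j]$:

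- $z_1$ is continuous, is at most $10$ at both ends, and has its maximum within $10$ of $\gamma_j$;
- the times with $z_1\ge20$ form an interval, on which $l_{i_j}$ is false.

**Lemma 5.** A signal that spells a word satisfying $\theta$ satisfies $\theta^*$.

*Proof.* The set $\{t\le t_s:z_1(t)<20\}$ has components $J_0,\dots,J_s$, with $t_j\in J_j$. We show by induction that if the suffix after $j$ letters satisfies $\theta$, then $\theta^*$ holds throughout $J_j$.

For a modality, the four witnesses are the start of the next interval with $z_1\ge20$, the time of its maximum, its end, and $t_{j+1}$.

For $\theta_1\mathbf U\theta_2$, let the witness be the suffix after $j'\ge j$ letters. If $j'=j$, use the disjunct $\theta_2^*$. Otherwise use the time $t_{j'}$. Every intermediate time has $z_1\ge20$ or lies in one of $J_j,\dots,J_{j'}$, where the induction hypothesis applies. ∎

Put $P_c=F_{(c)}(\top)^*$ and $\Diamond\alpha=\top^*\triangleright\alpha$. Both lower bounds use the formula
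$$\Phi=\bigwedge_{i=1,2}(-5<z_i<5)\ \wedge\ \neg\bigvee_{c=0,1}\big(P_c\wedge\Diamond(z_{c+1}\ge H+30)\big).\tag{3}$$
It requires $z_{c+1}$ to stay below $H+30$ if the signal carries a $(c)$-valid block. After dualization, its literals are $l_1,\dots,l_k$ and thresholds on $z_1,z_2$. Distinct literals on the same $z_i$ have thresholds at least $5$ apart.

Lemmas 3 and 4 give the following fact.

- (F3) Let $\sigma[1]$ be low, let $y$ be within $4$ of $\hat\sigma$, and let the $x$-part of $y$ stay in $l_1\cup\dots\cup l_k$. If $y$ satisfies $P_c$, then $w(\sigma)$ begins with a block in $\mathcal K_c$.

### C. Optimality of shrinking

Let $\mathcal L$ be a finite set of literals in $\mathbb R^n$. An *$r$-padding* of $\mathcal L$ consists of $\mathcal L$, read in $\mathbb R^{n+2}$, and finitely many threshold literals on $z_1$ and $z_2$. The thresholds of distinct literals on the same $z_i$ must differ by more than $2r$.

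**Theorem 1.** For every finite $\mathcal L$ and all $0<r\le\rho$, the following are equivalent.

1. $\mathcal L$ contains no $(r,\rho)$-conflict.
2. For every formula $\varphi$ over an $r$-padding of $\mathcal L$, $tr_r(\varphi)$ is an $(r,\rho)$-transformation.
3. Every formula over an $r$-padding of $\mathcal L$ has an $(r,\rho)$-transformation that is an LTL specification.

Moreover, if there is a conflict and $\mathcal G$ is a nontrivial finite group, then for some such formula $\mathcal G$ divides the monoid of every $(r,\rho)$-transformation.

*Proof.* (1)⇒(2). Let $\sigma\in\mathrm{Rob}_\rho(\varphi)$. For each $j$ we choose $y_j\in\mathcal B_\rho(\sigma[j])$ that falsifies every literal not containing $\mathcal B_r(\sigma[j])$.

The $x$-part of $y_j$ exists because there is no conflict. For the coordinate $z_i$, at most one literal is non-constant within distance $r$ of $\sigma[j]$. We choose a value within this distance that falsifies that literal, if there is one.

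The step signal with values $y_j$ is within $\rho$ of $\hat\sigma$, so it satisfies $\varphi$. Every literal true at $y_j$ contains $\mathcal B_r(\sigma[j])$. By (F1) and (F2), $\sigma\in tr_r(\varphi)$.

(2)⇒(3) is immediate. The last assertion implies (3)⇒(1), so it remains to prove that assertion.

After scaling, assume $\rho\le1$. Let $l_1,\dots,l_k$ be a conflict at $x^*$, and choose $x^{(i)}\in\mathcal B_r(x^*)\setminus l_i$. The formula $\Phi$ is over an $r$-padding of $\mathcal L$. Suppose that it has an $(r,\rho)$-transformation $\psi$ such that $\mathcal G$ does not divide $M(\psi)$.

For each letter $\gamma$, let $s_\gamma$ be a finite sequence with $x=x^*$ and $z_2=0$, in which $z_1$ rises from $0$ to $\gamma$ and returns to $0$ in steps of at most $r$. Define $s_W$ for words $W$ by concatenation. Lemma 2 gives pure $d$-blocks with $s_{W^0}\approx s_{W^1}$. Put
$$\sigma^c=s_{W^c}\,(x^*,H+30,0)^\omega.$$
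Then $\sigma^0\in\psi$ if and only if $\sigma^1\in\psi$.

Annotate $W^0$ by singletons as in Lemma 1. Modify $\hat\sigma^0$ by interpolating $z_1$ linearly within $s_{W^0}$ and by putting $x=x^{(i)}$ during each letter annotated by $\{i\}$. The new signal is within $r$ of $\hat\sigma^0$. It satisfies $P_0$ by Lemmas 3 and 5, and it reaches $z_1=H+30$. So it violates $\Phi$, and $\sigma^0\notin\psi$.

Now let $y$ be within $\rho$ of $\hat\sigma^1$. It satisfies the initial condition in (3) and never reaches $z_2\ge H+30$. By Lemma 1, $w(\sigma^1)=W^1\notin\mathcal K_0$, so (F3) shows that $y$ does not satisfy $P_0$. Hence $\sigma^1\in\mathrm{Rob}_\rho(\Phi)\subseteq\psi$, a contradiction. ∎

## V. Controllers derived from strategies of finite abstractions

A transformation designed for one system need not be sound or complete on all sequences. It could even describe a particular strategy. We therefore keep only the requirements needed for control.

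**Definition 6.** A strategy *enforces* $\psi$ from $q_0$ if all its infinite outcomes from $q_0$ lie in $\psi$. The specification $\psi$ is *adequate* for $\varphi$ on $T$ if:

- (A1) some strategy enforces $\psi$ from some state;
- (A2) whenever $f$ enforces $\psi$ from $q_0$, all trajectories of all controllers derived from $q_0$ and $f$ satisfy $\varphi$.

Condition (A2) is the guarantee of [1, Theorem 4]. By [1, Proposition 5], it holds for every $\psi\subseteq\mathrm{Rob}_{\delta+\varepsilon}(\varphi)$.

A controller *enforces $\varphi$ with margin $\rho$* if every signal within $\rho$ of one of its trajectories satisfies $\varphi$.

### A. Regular specifications

The next proposition uses standard tools. It shows that the abstractions themselves lose little.

**Proposition 1.** Suppose that a $\tau$-controller enforces $\varphi$ with margin $\rho$. Let $T$ have period $\tau$ and precision $\varepsilon$, and let $0<r\le\rho-\delta-\varepsilon$. Then $\mathrm{Rob}_r(\varphi)$ is regular, and a finite-memory strategy enforces it on $T$.

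*Proof.* Start $T$ within $\varepsilon$ of an initial state of the controller, and simulate the controller alongside $T$. Play a label matched by its input. After each transition, give the simulation a disturbance matching a label of that transition. By (1), every outcome is within $\varepsilon$ of the samples of a controlled trajectory. So it lies in $\mathrm{Rob}_r(\varphi)$.

Satisfaction of $\varphi$ is a first-order property of the time axis labelled by the literals. At its quantifier rank, labelled orders have finitely many types, and the type of an ordered sum depends only on the types of the summands. Consequently, the sequences of types of sampling intervals whose sum violates $\varphi$ form an $\omega$-regular language [13].

Label a point $q$ by the set of types of maps $[0,\tau)\to\mathcal B_r(q)$. A sequence lies outside $\mathrm{Rob}_r(\varphi)$ exactly when a violating sequence of types can be selected from its labels. This is an $\omega$-regular condition. Finally, the winner of a finite game with an $\omega$-regular objective can win with finite memory [14]. ∎

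Thus $\mathrm{Rob}_{\delta+\varepsilon}(\varphi)$ is adequate whenever $\rho\ge2(\delta+\varepsilon)$. If, in addition, the literals of $\varphi$ contain no $(\delta+\varepsilon,\rho-\delta-\varepsilon)$-conflict, the proof of Theorem 1 shows that $tr_{\delta+\varepsilon}(\varphi)$ is adequate too.

### B. Systems with no adequate LTL specification

Let $l_1,\dots,l_k$ form an $(r,\rho)$-conflict. Choose coordinates so that it lies at the origin and $\rho\le1$. Fix a nontrivial finite group $\mathcal G$, let $\Phi$ be the formula (3), and let $0<\bar\varepsilon<\rho$. Consider the system
$$\dot x=-x+v_0,\qquad\dot z_1=-z_1+u+v_1,\qquad\dot z_2=-z_2-u+v_2,\tag{4}$$
with $|u|\le20$, $\|v_0\|\le\bar\varepsilon$, $|v_1|,|v_2|\le H+40$ and $X=[-H-61,H+61]^{n+2}$.

The control can keep either one of $z_1,z_2$ below $H+30$, but it cannot keep both below that level.

**Theorem 2.** For the system (4), the following hold.

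1. If $\delta(\tau)\le1$, some $\tau$-controller enforces $\Phi$ with margin $\rho-\bar\varepsilon$.
2. Let $T$ be any abstraction with $e^\tau r\le\varepsilon\le\bar\varepsilon$. If $\psi$ is adequate for $\Phi$ on $T$, then $\mathcal G$ divides $M(\psi)$. In particular, no LTL specification is adequate.

*Proof.* (1) Start at the origin with $u=20$. Switch permanently to $u=-20$ at the first low sample at which the completed pulses form a word in $\mathcal K_0$.

Let $\sigma$ be the sample sequence of a controlled trajectory, and let $y$ be within $\rho-\bar\varepsilon$ of that trajectory. Then $y$ satisfies the initial condition and is within $2$ of $\hat\sigma$. Its $x$-part stays in $\mathcal B_\rho(0)$, so (F3) applies.

If $y$ satisfies $P_1$, then $w(\sigma)$ begins with a block in $\mathcal K_1$. By Lemma 1 the switch never occurs. The trajectory then has $z_2\le H+20$, and $y$ has $z_2\le H+21$.

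If $y$ satisfies $P_0$, the switch occurs. Before it, all samples have $z_1\le H+14$. After it, the trajectory has $z_1\le H+20$. So $y$ has $z_1\le H+21$ throughout. Hence $y$ satisfies $\Phi$.

(2) Suppose that $f$ enforces $\psi$ from $q_0$ and that $\mathcal G$ does not divide $M(\psi)$. We refute (A2) with a trajectory that starts at $q_0$. We may assume that $q_0$ satisfies the initial condition of $\Phi$.

Put $\beta=e^{-\tau}$, so that $\mu+\eta/2<(1-\beta)\varepsilon$. Let $\mathrm{rd}$ round each coordinate to the nearest multiple of $\eta$, with ties towards zero. For all $q\in Q$, $a\in A$ and $b\in B$,
$$\|\mathrm{rd}(\beta q+a+b)\|\le\beta(H+61)+(1-\beta)(H+60)+\mu+\eta/2\le H+61.$$
So this point is a successor of $q$ in $T$.

**Step 1: masking the control.** Call $w\in\mu\mathbb Z^{n+2}$ *free* if its $x$-part has norm at most $(1-\beta)\bar\varepsilon$ and its $z$-part has norm at most $(1-\beta)H$.

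Every $a\in A$ has zero $x$-part and norm at most $21(1-\beta)$. Hence $w-a$ is a lattice point in the set $(1-\beta)V$ of disturbance effects. No other lattice point is within $\mu/2$ of it, so $w-a\in B$. Thus the move $q\mapsto\mathrm{rd}(\beta q+w)$ is possible under every control label.

In (4), the disturbance can likewise cancel any control and produce the constant net input $w/(1-\beta)$. When both systems are driven in this way, they stay within $\varepsilon$ in each coordinate, because $\beta\varepsilon+\eta/2<\varepsilon$.

**Step 2: reaching a base state.** The map $R(t)=\mathrm{rd}(\beta t)$ on $\eta\mathbb Z$ is odd and nondecreasing, and $|R(t)|\le|t|$. Its fixed points satisfy $|t|<\varepsilon$. Let $D$ be the largest one. Every orbit reaches a fixed point, and every orbit starting at $t\ge D$ reaches $D$.

We first bring each abstract $x$-coordinate $t$ close to zero. Let $\bar w$ be the largest multiple of $\mu$ not exceeding $(1-\beta)\bar\varepsilon$. Then $\bar w>\eta/2$. Apply the multiple of $\mu$ in $[-\bar w,\bar w]$ nearest to $-\beta t$. If $\beta|t|>\bar w$, then $|t|$ strictly decreases. Otherwise its new value is at most $(\mu+\eta)/2<(1-\beta)\varepsilon$, and we apply zero from then on.

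For $1\le\gamma\le H$, let $w_\gamma$ be the free vector with $z_1$-coordinate $\mu\lfloor(1-\beta)\gamma/\mu\rfloor$ and all other coordinates zero. Under $w_\gamma$, the true $z_1$ tends to a value in $(\gamma-1,\gamma]$.

Apply $w_3$ until the abstract $z_1$ exceeds $1$. Then apply zero until the abstract state is stationary and the true $x$ lies in $\mathcal B_r(0)$.

Call the resulting abstract history $s_0$ and its last state $q^*$. The $z_1$-coordinate of $q^*$ is $D$, and its $x$-part has norm at most $(1-\beta)\varepsilon$. The true $z_1$ has stayed in $[-5,5]$.

**Step 3: spelling words.** For a letter $\gamma$, apply $0$, then $w_\gamma$, then $0$, each for $J$ steps. The abstract $z_1$ stays at least $D$, and the other abstract coordinates do not move. For large $J$, this produces a sequence $s_\gamma$ that leads from $q^*$ back to $q^*$.

The true $z_1$ stays in $[-2,2]$ during the first phase. It then rises to within $2$ of $\gamma$ and decays back into $[-2,2]$.

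Choose $x^{(i)}\in\mathcal B_r(0)\setminus l_i$. During the first phase, we let $v_0$ move the true $x$ along a segment to any desired $x^{(i)}$. It holds $x$ there during the other two phases. This needs $\|v_0\|\le r+2r/(J\tau)$, which is available for large $J$ because $r<\bar\varepsilon$. The true and abstract $x$-parts differ by at most $r+(1-\beta)\varepsilon\le\varepsilon$.

Consequently, for every word $W$, the history $s_0s_W$ is a finite outcome of every strategy. For every annotation of $W$ by singletons and every control input, some disturbance makes the true trajectory spell the annotated word while its samples stay within $\varepsilon$ of this history.

**Step 4: exchanging two histories.** By Lemma 2 there are pure $d$-blocks with $s_{W^0}\approx s_{W^1}$. Put $s^c=s_0s_{W^c}$.

Let $b^+$ be a label matched by the constant disturbance $v^+=(0,H+40,H+40)$. Extend $s^0$ to an outcome $s^0\sigma$ of $f$, using $b^+$ at every further step. By (1), matching controls and $v^+$ keep any trajectory that starts within $\varepsilon$ of $q^*$ within $\varepsilon$ of $\sigma$ at the sampling times. On such a trajectory, $z_1+z_2\to2H+80$. So for some $c\in\{0,1\}$, a term of $\sigma$ has $z_{c+1}\ge H+38$. Fix this $c$.

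Define $f'(s^ct)=f(s^0t)$ for all finite, possibly empty, $t$, and let $f'=f$ elsewhere. An outcome of $f'$ that does not begin with $s^c$ is an outcome of $f$. If $s^c\sigma'$ is an outcome of $f'$, then $s^0\sigma'$ is an outcome of $f$. Since $s^c\approx s^0$, the strategy $f'$ enforces $\psi$. Moreover, $s^c\sigma$ is one of its outcomes.

Apply controls matching the labels along this outcome. During $s^c$, let the disturbance spell $W^c$ with the annotation of Lemma 1. Afterwards, apply $v^+$. The trajectory satisfies $P_c$ by Lemmas 3 and 5, and it reaches $z_{c+1}\ge H+37$. So it violates $\Phi$.

Its samples are within $\varepsilon$ of $s^c\sigma$. Take any controller derived from $q_0$ and $f'$, and redefine it on the prefixes of this sample sequence to return the controls just used. Definition 2 constrains each history separately, so the new controller is still derived. This contradicts (A2). ∎

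**Corollary 1.** For every nontrivial finite group $\mathcal G$, there are a stable linear system in $\mathbb R^3$ with scalar control and an LTL$_{-X}$ formula $\Phi$ with the following properties.

1. For all small $\tau$, a $\tau$-controller enforces $\Phi$ with margin $1/2$.
2. For all small $\tau$ and $\varepsilon$, every abstraction has an adequate regular specification.
3. On every abstraction with $\varepsilon\le1/2$ and any period, $\mathcal G$ divides the monoid of every adequate specification. In particular, no LTL specification is adequate.

*Proof.* Take $n=1$, the literals $x<0$ and $x\ge0$, and $\rho=1$, $\bar\varepsilon=1/2$. These literals form a conflict for every $r\le1$, and neither (3) nor (4) depends on $r$. Theorem 2 gives (1) and (3).

For small $\tau$ and $\varepsilon$, the abstractions are non-blocking by the proof above, and $\eta\le\varepsilon$. So the Convention holds, and Proposition 1 gives (2). ∎

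**Remark 1.** In Corollary 1 we may take $r\le\mu/4$ and $J\tau\ge2$. Then every disturbance in the proof matches the label used for it. The failure therefore occurs along an abstract run obtained by rounding the measured disturbance, as in the proof of [1, Proposition 4].

### C. Systems whose control cannot be masked

We say that the disturbance *can mask the control* if
$$\bigcap_{u\in U}\big(\mathbf Bu+\mathbf G\,\mathrm{conv}V\big)\ne\emptyset.$$
This holds for (4). When it fails, a strategy can record its memory in the trajectory, where an LTL formula can check it. This works even if any two control values can be confused, so that the record is never unambiguous.

**Theorem 3.** Assume the Convention, and let $\|e^{\mathbf At}\|<1$ for all $t>0$. Suppose that the disturbance cannot mask the control and that some sampled controller enforces $\varphi$ with a margin $\rho>0$. Then there are $\tau_0,\varepsilon_1>0$ such that, for every sufficiently large prime $N$, each abstraction with period $\tau_0/N$ and precision at most $\varepsilon_1$ has an LTL specification adequate for $\varphi$.

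*Proof.* **Step 1: a coarse strategy.** Choose $\tau_0$ dividing the period of the controller, with $\delta(\tau_0)\le\rho/10$. Let $T_0$ be an abstraction with period $\tau_0$, precision $\varepsilon_0=\rho/10$ and parameters $\eta_0,\mu_0$. Put
$$\Delta=\varepsilon_0-\|e^{\mathbf A\tau_0}\|\varepsilon_0-\mu_0-\eta_0/2>0.$$
By Proposition 1, a finite-memory strategy enforces $\mathrm{Rob}_{4\rho/5}(\varphi)$ on $T_0$.

Let $Y$ be its finite set of pairs of a memory value and a state. Each $y\in Y$ has a state $p(y)$, a chosen control label, and a successor in $Y$ for each transition under that label. Fix an input $\mathbf u_y$ matching the label.

**Step 2: signalling labels.** By compactness, there are $u_1,\dots,u_k\in U$ and $\kappa>0$ such that no point is within $\kappa$ of all the sets $C_i=\mathbf Bu_i+\mathbf G\,\mathrm{conv}V$. Here $k\ge2$.

Let $T$ have period $\tau=\tau_0/N$ and precision $\varepsilon$, and let $a_i$ be a label matched by the constant input $u_i$. Since $\|e^{\mathbf A\tau}\|\ge e^{-\|\mathbf A\|\tau}$, we have $\mu+\eta/2\le\|\mathbf A\|\varepsilon\tau$. Hence every transition $q\xrightarrow{a_i,b}q'$ satisfies
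$$\mathrm{dist}\big((q'-e^{\mathbf A\tau}q)/\tau,\ C_i\big)\le O(\tau)+\|\mathbf A\|\varepsilon.$$
For small $\tau$ and $\varepsilon$, it follows that
$$\text{no move }q\to q'\text{ is allowed by all of }a_1,\dots,a_k.\tag{5}$$

**Step 3: tags.** An *ordering* of a finite set assigns a linear order to each of its subsets, with no consistency required. Up to isomorphism, there are finitely many sets of size below $k$ equipped with an ordering and a map to $Y$. Let $S$ be their disjoint union. Extend their orderings arbitrarily to $S$, and let $\pi:S\to Y$ be the union of their maps. The elements of $S$ are called *tags*.

By construction, for each $Z\subseteq S$ with $|Z|<k$ and each $g:Z\to Y$, there is an injection $\iota_{Z,g}:Z\to S$ with $\pi\circ\iota_{Z,g}=g$ that carries the order of each subset of $Z$ to the order of its image.

List all maps $S\to[k]$ as $\chi_1,\dots,\chi_m$, beginning with the $k$ constant maps. The number $m$ does not depend on $T$. We take $N>m$.

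**Step 4: a strategy for $T$.** The strategy works in rounds of $N$ steps and holds a tag $s$ during each round. At step $j\le m$ it plays $a_{\chi_j(s)}$. At step $j>m$ it plays a fixed label matched by the $j$-th piece of $\mathbf u_{\pi(s)}$. Initially, $\pi(s)$ is the initial element of $Y$, and the state $q_0$ is within $\varepsilon_0$ of $p(\pi(s))$.

Suppose that a round starts at $q$, with $\|q-p(y)\|\le\varepsilon_0$ for $y=\pi(s)$, and ends at $q'$. By (1), it stays within $\varepsilon$ of the samples of a true trajectory from $q$. The control of this trajectory differs from $\mathbf u_y$ only for time $m\tau$.

Choose a disturbance label of $T_0$ matched by the disturbance of this trajectory. Applying (1) to $T_0$ gives a successor $y'$ of $y$ with
$$\|q'-p(y')\|\le\varepsilon_0-\Delta+\varepsilon+O(m\tau)\le\varepsilon_0,$$
provided $\varepsilon\le\Delta/2$ and $N$ is large. For all $y$ and $q'$, let $\nu(y,q')$ be a successor of $y$ whose state is within $\varepsilon_0$ of $q'$. If there is none, let it be any element of $Y$.

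At the end of the round, let $Z$ be the set of all tags whose first $m$ labels allow the first $m$ observed moves. Then $s\in Z$. Also $|Z|<k$, since otherwise some $\chi_j$ would map $Z$ onto $[k]$, contrary to (5). Put $g(s')=\nu(\pi(s'),q')$ for $s'\in Z$, and take $\iota_{Z,g}(s)$ as the new tag.

Let $\psi$ be the set of infinite outcomes of this strategy. It satisfies (A1). Along each outcome, the states $p(\pi(s))$ form an outcome of the coarse strategy. During a round, the state of $T$ is within $\varepsilon+\delta(\tau_0)+\varepsilon_0\le3\rho/10$ of $p(\pi(s))$. Hence
$$\psi\subseteq\mathrm{Rob}_{\rho/2}(\varphi)\subseteq\mathrm{Rob}_{\delta+\varepsilon}(\varphi),$$
which gives (A2).

**Step 5: $\psi$ is an LTL specification.** After $q_0$, the sequences in $\psi$ are exactly those that a certain finite deterministic partial automaton can read forever. A state of this automaton records the tag and the states of $T$ seen in the current round. In particular, it determines the current state of $T$ and the *phase*, which is the position in the round.

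We show that the automaton is counter-free. That is, if $\xi w^j=\xi$ for a state $\xi$, a nonempty word $w$ and some $j\ge1$, then $\xi w=\xi$.

All the states $\xi w^i$ can read $w$, and all have the last letter of $w$ as their current state of $T$. Suppose that $N$ does not divide $|w|$. Since $N$ is prime, every phase occurs among these states. In the first $k$ phases the strategy plays $a_1,\dots,a_k$. So the first move of $w$ contradicts (5).

Hence $N$ divides $|w|$, and all the $\xi w^i$ have the same phase. Write $w=w'w''$, where $w'$ is the shortest prefix that leads to the start of a round. The states $\xi w^iw'$ differ only in their tags, and $w''w'$ permutes the set $Z'$ of these tags.

In each round of $w''w'$, all these runs observe the same moves. So they use the same $Z$ and $g$, and their tags all lie in $Z$. The update $\iota_{Z,g}$ preserves the linear order of their set of tags. Thus $w''w'$ acts on $Z'$ as an order-preserving bijection, which is the identity. It follows that $\xi w'=\xi ww'$, then that $\xi w=\xi w^2$, and finally that $\xi=\xi w^j=\xi w$.

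Adding a rejecting sink keeps the automaton counter-free. Counter-free automata recognize first-order definable languages, and first-order definable $\omega$-languages are definable in LTL (see [12]). The statement that the first letter is $q_0$ and no prefix leads to the sink is therefore expressible in LTL. ∎

## VI. Conclusion and future work

Over any finite set of half-spaces with auxiliary thresholds, the transformation of [1] has the best worst-case margin among all transformations into LTL. For the system of Corollary 1, even an LTL formula written for a given abstraction cannot restore both (TP-1) and (TP-2). Regular specifications can, and a class of specifications that works for all systems must involve every finite group. For systems contracting in the maximum norm, the failure of LTL requires a disturbance that can mask the control.

Several questions remain open. Theorem 3 does not say which maskable systems exhibit the failure. Its formulas use the next operator and special sampling periods, and we do not know whether these can be avoided. It would also be useful to identify the sets of half-spaces for which Theorem 1 holds without auxiliary coordinates.

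## References

[1] J. Zhang, Z. Zhu and J. Yang, "Linear time logic control of linear systems with disturbances," arXiv:1212.6610, 2012.

[2] G. Pola and P. Tabuada, "Symbolic models for nonlinear control systems: alternating approximate bisimulations," *SIAM J. Control Optim.*, vol. 48, 2009.

[3] G. E. Fainekos, A. Girard, H. Kress-Gazit and G. J. Pappas, "Temporal logic motion planning for dynamic robots," *Automatica*, vol. 45, 2009.

[4] J. Liu and N. Ozay, "Finite abstractions with robustness margins for temporal logic-based control synthesis," *Nonlinear Analysis: Hybrid Systems*, vol. 22, 2016.

[5] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoret. Comput. Sci.*, vol. 410, 2009.

[6] J. Liu, "Robust abstractions for control synthesis: robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

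[7] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[8] P. Godefroid and M. Huth, "Model checking vs. generalized model checking: semantic minimizations for temporal logics," in *Proc. LICS*, 2005.

[9] P. Wolper, "Temporal logic can be more expressive," *Information and Control*, vol. 56, 1983.

[10] D. Kuperberg, "Positive first-order logic on words," in *Proc. LICS*, 2021.

[11] P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[12] V. Diekert and P. Gastin, "First-order definable languages," in *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.

[13] S. Shelah, "The monadic theory of order," *Ann. of Math.*, vol. 102, 1975.

[14] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.
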